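# What Is a Staleness Bound Worth in Federated Learning?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-asynchronous federated learning lets a client fall at most $\Omega$ rounds behind the server. We determine how the best achievable wall-clock time depends on $\Omega$. We consider $n$ clients with smooth nonconvex losses, exact gradients and fixed computation times $\tau_1\ge\dots\ge\tau_n$, and seek an $\varepsilon$-stationary point for small $\varepsilon$. Among zero-respecting mechanisms, which include PORT and FedBuff, the optimal time is proportional to**

$$H(\Omega)=\max_k\frac{k\tau_k}{n}+\frac1n\sum_{k\le n/(\Omega+1)}\tau_k ,$$

**up to a factor $O(\sqrt{\log\log n})$, for every $\Omega$ and every speed profile. This factor cannot be removed when $\tau_k=n/k$ and $\Omega\ge n$. We also show that, if jobs can be stopped and rerun with identical behaviour, a synchronous server can reproduce any mechanism with slowdown $O(\log(\Omega+2))$. That slowdown is necessary on a class of block-separable objectives.**

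## I. INTRODUCTION

A federated learning server must decide how long to wait for its slow clients. Su and Li [1] treat this decision as a design space, whose dimensions are the number of updates to buffer, the aggregation weights, and the *staleness bound* $\Omega$. They argue that designs should be compared by wall-clock time, and their mechanism PORT performs well by this measure in experiments.

Their convergence theorem, however, counts rounds, and $\Omega$ enters it only as a penalty. It does not say how much time a larger $\Omega$ can save, or how far better weights and schedules could improve on PORT.

We answer both questions for equally weighted clients with $L$-smooth losses, exact gradients and fixed speeds. Let $\Delta$ bound the initial optimality gap and put $R=L\Delta/\varepsilon^2$. Our complexity bounds assume that $R$ is at least a large constant times $n$. There are three contributions.

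*First,* every zero-respecting mechanism with staleness bound $\Omega$ needs time of order $H(\Omega)R$ in the worst case. This holds for any buffer size, weights, server memory, number of local steps, and use of PORT's urgent notifications. The times of the slowest $1/(\Omega+1)$ fraction of clients *add up*, although those clients may run in parallel.

*Second,* a new mechanism, SOLERA,¹ attains this bound up to $O(\sqrt{\log\log n})$. On the *harmonic profile* $\tau_k=n/k$ with $\Omega\ge n$, a second lower bound shows that the optimal time is $\Theta(\sqrt{\log\log n}\,R)$. The guarantees of [7], [8] give $O(nR)$ on this profile, and every zero-respecting synchronous mechanism needs order $R\log n$.

*Finally,* when jobs are repeatable, a staleness bound $\Omega$ gives at most an $O(\log(\Omega+2))$ speedup over synchrony, for any objective and even with unknown speeds. An example shows that this is sharp.

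Section II reviews earlier work and Section III sets up the model. Section IV presents SOLERA, Section V proves the limits on all mechanisms, and Section VI concludes.

¹A solera is a system of barrels that blends wines of different ages.

## II. PRELIMINARIES AND RELATED WORK

**Semi-asynchronous designs.** The stale synchronous parallel model [2] bounds how far a worker may lag. FedAsync [3] discounts stale updates, and FedBuff [4] buffers them. PORT [1] combines these ideas with notifications that make a slow client report early. Alahyane *et al.* [5] optimize wall-clock upper bounds for a particular asynchronous method.

**Optimal time complexity.** We use the fixed computation model of Mishchenko *et al.* [6]. For heterogeneous data, Tyurin and Richtárik [7] determine the optimal time when only the *average* loss is smooth. Without noise it is $\Theta(\tau_1R)$. Ringleader ASGD [8] has a guarantee of the same form. PORT's analysis assumes that *each* loss is smooth, and we show that this permits much smaller times. Tyurin [9] shows that similarity between clients does not improve the noise term, which we do not study.

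**Synchronous versus asynchronous methods.** Begunov and Tyurin [10] prove that a synchronous method is optimal within a factor $O(\log n)$ when all clients share one distribution. Our logarithm is in $\Omega$, and our emulation applies to arbitrary data and mechanisms.

**Techniques.** Our lower bounds build on the zero-chains of Carmon *et al.* [11] and the even–odd split of Arjevani and Shamir [12]. FedStale [13] uses such a split for rarely participating clients. Peng *et al.* [14] give tight bounds for individually smooth finite sums, counting evaluations rather than time. SOLERA combines gradient tables [15], look-ahead against staleness [16], error feedback [17] and control variates. Its analysis is a Littlewood–Paley argument [18]. Our emulation uses a doubling rule of the kind used for online aggregation on a line [19].

**Open challenges.** To our knowledge, no earlier work determines the optimal wall-clock time as a function of the staleness bound.

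## III. DESIGN SPACE AND MOTIVATING OBSERVATIONS

**Setting.** There are $n\ge16$ clients, and $f=\frac1n\sum_kf_k$ is defined on a Euclidean space of arbitrary finite dimension. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1** (Smoothness). *Each $\nabla f_k$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Client speeds). *Client $k$ takes $\tau_k$ seconds to evaluate $\nabla f_k$, where $\tau_1\ge\dots\ge\tau_n>0$. Communication and server computation are free.*

**Mechanisms.** The server acts at instants $0=a_0<a_1<\cdots$, which it may choose while watching the clients' progress. Round $r$ runs from $a_r$ to $a_{r+1}$. At each instant the server closes some *jobs*, updates its state, and opens jobs on idle clients.

A job is a sequence of gradient evaluations by one client, chosen from the server's opening message and the job's own earlier results. When closed, it delivers its completed evaluations, and an unfinished evaluation is lost. Closing a job early models an urgent notification.

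**Definition 1** (Staleness bound). *A mechanism has staleness bound $\Omega\in\{0,1,\dots,\infty\}$ if every job opened at $a_r$ is closed by $a_{r+\Omega+1}$. It is synchronous if $\Omega=0$.*

**Definition 2** (Zero-respecting [11]). *A coordinate is known once it is nonzero in a delivered gradient. A mechanism is zero-respecting if its output is supported on known coordinates, and each query is supported on coordinates that were known when its job opened or were nonzero in an earlier gradient of that job.*

Started at $0$, FedAvg, FedAsync, FedBuff and PORT are all zero-respecting. Let $T^*(\Omega)$ be the infimum of the times within which some such mechanism, possibly randomized and with staleness bound $\Omega$, outputs $\bar x$ with $\mathbb E|\nabla f(\bar x)|^2\le\varepsilon^2$ on every instance.

**Speed groups.** Let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, define

$$G_j=\{k:\ n2^{-j-1}<k\le n2^{-j}\},\qquad T_j=\tau_{\lfloor n2^{-j}\rfloor},$$

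and put $T_{J+1}=T_J=\tau_1$. Then $n2^{-j}/4\le|G_j|\le n2^{-j}$, and $T_j\le\tau_k\le T_{j+1}$ for $k\in G_j$. The group loss $f^{(j)}=\frac1n\sum_{k\in G_j}f_k$ is $2^{-j}L$-smooth. Set

$$W=\max_{1\le j\le J}2^{-j}T_j,\qquad Z=\sum_{j\le J:\ 2^j>\Omega+1}2^{-j}T_j .$$

**Lemma 1.** $\frac14(W+Z)\le H(\Omega)\le3(W+Z)$.

*Proof.* Taking $k=\lfloor n2^{-j}\rfloor$ shows that the first term of $H$ is at least $W/2$. It is at most $\max_j2^{-j}T_{j+1}\le2W$. The sum in $H$ contains every $G_j$ with $2^j>\Omega+1$, so the second term is at least $Z/4$. The sum meets $G_j$ only if $2^{j+1}>\Omega+1$, and $G_j$ contributes at most $2^{-j}T_{j+1}$. So the second term is at most $2Z+W$. □

**Motivating observation.** The gradient of group $j$ varies slowly, so one refresh every $2^j$ steps might suffice. If $2^j\le\Omega+1$, that refresh can run in the background. Otherwise the server has to stop and wait for it. This suggests a cost of $W+Z$ per step.

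Two things remain to be proved. The errors of the $J+1$ groups must not accumulate, and no mechanism may avoid the cost $Z$ by overlapping its waits.

## IV. SOLERA: DESIGN AND ANALYSIS

### A. Look-Ahead and Correction

A preliminary round collects every $\nabla f_k(0)$. The server then takes one step per round:

$$x_{t+1}=x_t-\eta g_t,\qquad g_t=\frac1n\sum_kg^k_t,\qquad 0\le t<N,$$

with $x_t=0$ for $t\le0$. It outputs $x_t$ for a uniformly random $t\in\{0,\dots,N-1\}$.

Fix $k\in G_j$ and let $D=2^j$. Define a predicted model and a corrected gradient by

$$\tilde x^j_t=2x_{t-2D}-x_{t-4D},\qquad \psi^k_t=\nabla f_k(\tilde x^j_t)+\nabla f_k(x_{t-2D})-\nabla f_k(\tilde x^j_{t-2D}). \tag{1}$$

The last two terms feed back the prediction error made $2D$ steps earlier.

The client cannot afford to compute $\psi^k_t$ for every $t$, so it samples. Split each *block* $\{qD,\dots,qD+D-1\}$ into

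$$Q_j=\min\{2^j,\ 2^{\lfloor(J-j)/2\rfloor}\}$$

equal intervals, and let $[t]$ be the first step of the interval containing $t$. For each block, the client independently picks the first step $t^*$ of a uniformly random interval. Throughout that block the server uses

$$g^k_t=\psi^k_{qD}+Q_j\,\mathbf 1\{[t]=t^*\}\,(\psi^k_{t^*}-\psi^k_{qD}). \tag{2}$$

This costs six evaluations per block. In block $0$, (2) equals $\nabla f_k(0)$, which is already available.

### B. Deadlines

The query points for block $q\ge1$ depend only on iterates before step $(q-1)D$. The server opens the job at that step and closes it $\min\{D,\Omega+1\}$ rounds later. A round ends as soon as all jobs due at its end have finished.

Thus SOLERA is zero-respecting, has staleness bound $\Omega$, and runs one job at a time on each client. It needs the ranking of the clients by speed, but not the times $\tau_k$.

### C. Convergence Analysis

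Let $v_t=x_{t+1}-x_t$ and $e_t=\nabla f(x_t)-g_t$.

**Lemma 2.** *For some $K=C\sqrt{\log J}\ge1$,*

$$\mathbb E\sum_{t<N}|e_t|^2\le K^2L^2\,\mathbb E\sum_{t<N}|v_t|^2 .$$

*Proof.* Extend the trajectory by $x_t=x_N$ for $t>N$, and write $\|v\|^2=\sum_{t\in\mathbb Z}|v_t|^2$. For $0\le t<N$, split the error as

$$e_t=\frac1n\sum_k\big(\nabla f_k(x_t)-\psi^k_t\big)+\frac1n\sum_k\big(\psi^k_t-\psi^k_{[t]}\big)+\frac1n\sum_k\big(\psi^k_{[t]}-g^k_t\big).$$

*First,* consider the prediction error. Let $d^j_t=\nabla f^{(j)}(x_t)-\nabla f^{(j)}(\tilde x^j_t)$, a finitely supported sequence. The first term equals $\sum_j(d^j_t-d^j_{t-2^{j+1}})$.

Take Fourier transforms in $t$, with normalized measure on the circle, and put $r=|1-e^{i\omega}|$ and $\theta_j=2^jr$. Differencing at lag $2^{j+1}$ has a multiplier $m_j$ with $|m_j|\le2\min\{1,\theta_j\}$. The sequence $x-\tilde x^j$ is the second difference of $x$ at this lag, so its transform has modulus $|m_j|^2|\hat v|/r$. Smoothness and Parseval's identity give

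$$\sum_j\|d^j\|^2\le L^2\sum_j4^{-j}\|x-\tilde x^j\|^2\le16L^2\int\sum_j\min\{\theta_j^2,\theta_j^{-2}\}\,|\hat v|^2\le CL^2\|v\|^2 .$$

The increments of $d^j$ have norm at most $4\cdot2^{-j}L\|v\|$, so $\int\theta_j^2|\hat d^j|^2\le16L^2\|v\|^2$. With $p_j=1+\theta_j^2/J$, these two bounds give

$$\int\sum_jp_j|\hat d^j|^2\le CL^2\|v\|^2 .$$

At every frequency, $\sum_j|m_j|^2/p_j\le C\log J$. Indeed, the terms with $\theta_j\le1$ or $\theta_j\ge\sqrt J$ are bounded by geometric series, and at most $1+\frac12\log_2J$ terms remain. By Cauchy–Schwarz,

$$\int\Big|\sum_jm_j\hat d^j\Big|^2\le CL^2\|v\|^2\log J .$$

*Second,* consider the rounding error. By (1), the increments of $\psi^k$ have norm at most $7L\|v\|$. Since $0\le t-[t]\le2^j/Q_j-1$, group $j$ contributes norm at most $7(Q_j^{-1}-2^{-j})L\|v\|$. This vanishes if $Q_j=2^j$, and is otherwise at most $7\cdot2^{-\lfloor(J-j)/2\rfloor}L\|v\|$. The total is at most $28L\|v\|$.

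*Finally,* consider the sampling error. Condition on the history before the jobs for block $q$ of group $j$ are opened. The values $\psi^k_t$ in that block are then fixed. The errors $\psi^k_{[t]}-g^k_t$ for $k\in G_j$ are independent and centered, with second moments at most $Q_j|\psi^k_{[t]}-\psi^k_{qD}|^2$. This last difference is bounded by the sum of the $2^j$ increment lengths preceding $t$. Hence group $j$ contributes expected squared norm at most

$$\frac{|G_j|}{n^2}\,Q_j\,(7L2^j)^2\,\mathbb E\|v\|^2\le49\cdot2^{-(J-j)/2}L^2\,\mathbb E\|v\|^2 .$$

The square roots of these bounds form a geometric series. Minkowski's inequality combines the three parts. □

**Theorem 1** (Wall-clock time of SOLERA). *Under Assumptions 1 and 2, let $R\ge n$ and $\eta=1/(2KL)$. Let $N$ be the least multiple of $2^J$ that is at least $4KR$. For every $\Omega$, SOLERA achieves $\mathbb E|\nabla f(\bar x)|^2\le\varepsilon^2$ within time $C\sqrt{\log\log n}\,H(\Omega)R$.*

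*Proof.* Smoothness gives

$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\big(|\nabla f(x_t)|^2+(1-\eta L)|g_t|^2-|e_t|^2\big).$$

By Lemma 2, $\mathbb E\sum|e_t|^2\le\frac14\mathbb E\sum|g_t|^2$, while $1-\eta L\ge\frac12$. Summing over $t$ gives $\mathbb E|\nabla f(\bar x)|^2\le2\Delta/(\eta N)\le\varepsilon^2$.

To bound the time, consider a padded schedule. Give every round length $12W$, and add $6T_{j+1}$ whenever it opens the jobs of a group with $2^j>\Omega+1$. All deadlines are met, because $6T_{j+1}\le12W2^j$. By induction, each instant of SOLERA occurs no later than in this schedule.

The preliminary round takes $\tau_1\le nW$. The total is therefore at most $nW+CN(W+Z)$. Lemma 1 and $N\le4KR+n$ finish the proof. □

## V. LIMITS OF THE DESIGN SPACE

### A. A Hard Instance

Giving each group its own independent chain of coordinates would let a mechanism schedule the long waits together. We instead build one fast chain that can advance only with *keys* held by the slow groups. Each key becomes obtainable only shortly before it is needed.

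**Parameters.** Let $\Lambda$ be a large absolute integer. A *layout* consists of a set $I\subseteq\{1,\dots,J\}$ and numbers $\lambda_j,h_j>0$ and $\alpha_{ij}\ge0$ for $i,j\in I$. With $\beta_i=\sum_j\alpha_{ij}$ and $A_j=(\sum_i\alpha_{ij}^2)^{1/2}$, we require:

- (L1) $\sum_i\beta_i^2=1$ and $\sum_j(h_j/\lambda_j)^2\le1$.
- (L2) $h_j\le\lambda_i\le\lambda_j$ whenever $\alpha_{ij}>0$.
- (L3) $A_j\le2^{-j}h_j/\Lambda$ and $\lambda_j\le2\Lambda2^j$.

Fix the following $C^\infty$ functions:

- $\sigma$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\Phi\ge0$ is nondecreasing, $\Phi'$ has compact support, and $\Phi'=1$ on $[-1,2]$.
- $\chi\ge0$ vanishes outside $(-1,1)$, and $\sum_{\ell\in\mathbb Z}\chi(r-\ell)^2=1$ for all $r$.
- $\rho(v)=\sqrt{1+|v|^2}$. It is convex and $1$-Lipschitz, with $\|D^m\rho\|\le C\rho^{1-m}$ for $m\le3$.

**Variables.** The chain is $y_1,\dots,y_S$, with constants $y_0=1$ and $y_{S+1}=0$. There is a *pointer* $\xi=(s,(z_{j\ell}))$ with $s\in\mathbb R$, and there are keys $u_{i\ell}$ for each $i$ with $\beta_i>0$. For a first index $j\in I$, the integer $\ell$ ranges over $[0,S/\lambda_j+1]$.

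For $0\le t\le S$, define the target pointer and target keys

$$\Gamma_t=\Big(t,\ \big(h_j\,\sigma(2-|t/\lambda_j-\ell|)\big)_{j,\ell}\Big),\qquad U_t=\big(\beta_i\,\chi(t/\lambda_i-\ell)\big)_{i,\ell}.$$

By (L1), $|\Gamma_t-\Gamma_{t-1}|\le\gamma$ for an absolute constant $\gamma$. Put $B=2+4\gamma$ and $\rho_t(\xi)=\rho(\xi-\Gamma_t)$.

**Slow terms.** Define

$$V_j(\xi)=\Big[\sum_\ell\chi(s/\lambda_j-\ell)^2\sigma(z_{j\ell}/h_j)\Big]\big(\alpha_{ij}\,\chi(s/\lambda_i-\ell)\big)_{i,\ell},\qquad P_j=h_j\big\langle V_j(\xi),\nabla\rho(u/h_j)\big\rangle .$$

Let $V=\sum_jV_j$ and $P=\sum_jP_j$. The bracket lies in $[0,1]$ and equals $1$ at each $\Gamma_t$. Hence $|V|\le1$ and $V(\Gamma_t)=U_t$.

**Fast terms.** Define the locks

$$q_t(u)=\sum_{(i,\ell)\in\operatorname{supp}U_t}\beta_i^2\,\sigma(2u_{i\ell}/\beta_i),\qquad \pi_t=\sigma(B+1-|s-t|)\,\sigma(4q_t(u)-1).$$

The first two derivatives of $q_t$ are bounded by $C$. Also $q_t(U_t)\ge1$, because for each $i$ some $\chi(t/\lambda_i-\ell)$ is at least $1/\sqrt2$. Let

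$$\mathcal T=\rho_0+\sum_{t=1}^S\sigma(y_t-1)\,(\rho_t-\rho_{t-1}-\gamma),$$

$$\mathcal C=\tfrac12|y|^2-3\sum_{t=1}^S\big[\sigma(y_{t+1})+\sigma(y_{t-1})\pi_{t-1}\big]\Phi(y_t),$$

$$F=\mathcal T+\mu\,\mathcal C+\tfrac12|u|^2-P,$$

where $\mu>0$ is a small absolute constant. The term $\mathcal T$ draws the pointer to the front of the chain. There $P$ pushes on the keys, and the keys unlock the next link.

**Assignment.** Call $-3\mu\,\sigma(y_{t-1})\pi_{t-1}\Phi(y_t)$ *link $t$*. Split $G_0$ into two nearly equal halves. One half holds the odd links, and the other holds the rest of $F+P$. Group $G_j$ holds $-P_j$ for $j\in I$, and the remaining groups hold $0$.

A client in a set of size $m$ receives $n/m$ times the function held by that set. The clients' losses then average to $F$.

**Lemma 3.** *For suitable absolute $\Lambda$ and $\mu$, every layout has the following properties.*

*(a) Every client's loss is $C$-smooth.*

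*(b) $F(0)-\inf F\le C(S+n)$.*

*(c) $|\nabla F|>\mu/2$ wherever $y_S=0$.*

*Proof.* *First,* we prove (a). By (L1) and (L2), $\|D^mV_j\|\le CA_jh_j^{-m}$ for $m\le2$. Therefore

$$\|D^2P_j\|\le CA_j/h_j\le C2^{-j}/\Lambda .$$

This proves (a) for the slow clients, since $n/|G_j|\le4\cdot2^j$. It also shows that $P$ is $\kappa$-smooth with $\kappa=C/\Lambda$. At $u=0$ we have $P=0$, $\nabla_\xi P=0$ and $\nabla_uP=V$. Consequently $V$ is $\kappa$-Lipschitz, and

$$|\nabla_\xi P|\le\kappa|u|,\qquad|\nabla_uP-V(\xi)|\le\kappa|u|. \tag{3}$$

Near any point, at most $2B+3$ links are nonzero, and each has bounded first and second derivatives. The rest of $\mathcal C$ has a tridiagonal Hessian with bounded entries. So both parts of $\mathcal C$ are $C$-smooth, and $|\nabla_{(\xi,u)}\mathcal C|\le C$.

On the segment from $\xi-\Gamma_{t-1}$ to $\xi-\Gamma_t$ we have $\rho\ge c(1+|s-t|)$. Hence

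$$\|D^m(\rho_t-\rho_{t-1})\|\le C(1+|s-t|)^{-m},\qquad m=0,1,2 .$$

The case $m=0$ bounds the diagonal $yy$ block of $D^2\mathcal T$. The case $m=1$ bounds the $y\xi$ block in Frobenius norm. Summing the case $m=2$ over $t$ bounds the $\xi\xi$ block. This proves (a).

*Second,* $F(0)\le\rho(\Gamma_0)\le Cn$ by (L1) and (L3). Also $\mathcal T\ge-2\gamma S$ and $\mathcal C\ge-CS$. By (3), $P\le|u|+\kappa|u|^2/2$, so $\frac12|u|^2-P\ge-1$ when $\kappa\le\frac12$. This proves (b).

*Finally,* suppose that $y_S=0$ and $|\nabla F|\le\mu/2$. Let $b_t$ be the bracket multiplying $\Phi(y_t)$ in $\mathcal C$. Since $\partial_{y_t}\mathcal T\le0$ and $\Phi\ge0$,

$$-\tfrac12\le\mu^{-1}\partial_{y_t}F\le y_t-3b_t\Phi'(y_t).$$

Thus $y_t\ge-\frac12$ always, and $b_t\ge1$ forces $y_t>2$.

Let $t\in\{0,\dots,S-1\}$ be the largest index with $y_t\ge1$. Backward induction gives $y_1,\dots,y_{t-1}>2$. The sum in $\mathcal T$ then telescopes, so $\nabla_\xi\mathcal T=\nabla\varphi$, where $\varphi$ is a convex combination of $\rho_{t-1}$ and $\rho_t$. If $t=0$, then $\varphi=\rho_0$.

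By (3), the $u$ and $\xi$ components of $\nabla F$ give

$$|u-V(\xi)|\le\kappa|u|+C\mu,\qquad|\nabla\varphi(\xi)|\le\kappa|u|+C\mu .$$

For small $\kappa$ and $\mu$, these imply $|u|\le2$ and $|\nabla\varphi(\xi)|\le\frac12$. By convexity,

$$|\xi-\Gamma_t|-1-2\gamma\le\varphi(\xi)-\varphi(\Gamma_t)\le\tfrac12|\xi-\Gamma_t|,$$

so $|\xi-\Gamma_t|\le B$. It follows that $|u-U_t|\le(B+2)\kappa+C\mu$, and hence $q_t(u)\ge\frac12$ for small $\kappa$ and $\mu$. Then $\pi_t=1$, so $b_{t+1}\ge1$ and $y_{t+1}>2$. This contradicts the choice of $t$. □

The *progress* at an instant is the largest $t$ for which $y_t$ is known after that instant's deliveries, or $0$ if there is none.

**Lemma 4.** *In every zero-respecting run, progress increases by at most one per round. If it reaches $t+1$, there is a set $I_t\subseteq I$ with $\sum_{i\in I_t}\beta_i^2>\frac18$ and the following property. For each $i\in I_t$, some group $G_j$ with $\alpha_{ij}>0$ ran a job that lasted at least $T_j$, opened at progress greater than $t-5\lambda_j$, and closed at progress at most $t$.*

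*Proof.* Say that an evaluation *reveals* a coordinate if that coordinate is zero in the query and nonzero in the gradient. We use $\sigma(0)=\sigma'(0)=0$ throughout.

*Chain coordinates.* If $y_t=0$ for all $t>p$, the only such coordinate that can be revealed is $y_{p+1}$. This requires link $p+1$ and $\pi_p\ne0$. No client holds two consecutive links. So a job opened at progress $p$ reveals no chain coordinate beyond $y_{p+1}$, which proves the first claim.

*Pointer coordinates.* Only $\mathcal T$ reveals coordinates of $z$. If $y_t=0$ for $t>p$, then $\nabla_\xi\mathcal T$ lies in the span of $\xi,\Gamma_0,\dots,\Gamma_p$. Hence, at progress $p$, every known $z_{j\ell}$ has $\ell<p/\lambda_j+2$.

*Keys.* Only the terms $P_j$ reveal keys, and $\nabla_uP_j$ lies in the span of $u$ and $V_j(\xi)$. Suppose that a job of $G_j$, opened at progress $p$, reveals a key $(i,\ell)\in\operatorname{supp}U_t$. That entry of $V_j(\xi)$ is nonzero, so $\alpha_{ij}>0$ and $|s-t|<2\lambda_i\le2\lambda_j$. The bracket in $V_j$ is also nonzero, so $s<p+3\lambda_j$. Therefore $p>t-5\lambda_j$.

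Now consider the first job to deliver $y_{t+1}$. It opened at progress $t$ and revealed no key. It made a query with $q_t(u)>\frac14$, using only keys that were already known. Let $I_t$ consist of those $i$ for which a key $(i,\ell)\in\operatorname{supp}U_t$ was known when it opened.

Each $i$ has at most two keys in $\operatorname{supp}U_t$, so $\sum_{i\in I_t}\beta_i^2>\frac18$. The jobs that first delivered these keys have the stated properties. □

### B. SOLERA vs. Every Zero-Respecting Mechanism

**Theorem 2** (Lower bounds). *Under Assumptions 1 and 2, there is an absolute constant $C_0$ such that the following hold for $R\ge C_0n$ and every $\Omega$.*

*(a) For every speed profile, $T^*(\Omega)\ge cH(\Omega)R$.*

*(b) For $\tau_k=n/k$, also $T^*(\Omega)\ge c\sqrt{\log\log n}\,R$.*

*Proof.* Replace each client loss $F_k$ by $x\mapsto(\varepsilon_1^2/L_1)F_k(L_1x/\varepsilon_1)$, where $\varepsilon_1=4\varepsilon/\mu$ and $L_1=L/C$. By Lemma 3, Assumption 1 holds with $S=\lfloor cR\rfloor$. Every output made before progress $S$ has gradient norm above $2\varepsilon$.

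Let $\mathsf t(p)$ be the time at which progress reaches $p$. It suffices to bound $\mathsf t(S)$ from below in every run that reaches $S$.

Suppose that $T_j\ge\nu(1+5\lambda_j)$ for all $j\in I$. Lemma 4 gives $\mathsf t(t+1)\ge\mathsf t(p)+T_j$ for some $j\in I$ and some $p\in(t-5\lambda_j,t]$. By induction,

$$\mathsf t(S)\ge\nu S. \tag{4}$$

Any positive weights with $\sum_{j\in I}\beta_j^2=1$ define a *diagonal layout*: $\alpha_{jj}=\beta_j$, $\alpha_{ij}=0$ for $i\ne j$, $\lambda_j=\Lambda2^j$ and $h_j=\beta_j\lambda_j$.

*First,* take the diagonal layout on a single index $j$ that attains $W$. Then (4) gives $\mathsf t(S)\ge cWS$.

*Second,* suppose $Z>0$, and let $j_0$ be the least $j$ with $2^j>\Omega+1$. Put $\delta_{j_0}=T_{j_0}$ and $\delta_j=T_j-T_{j-1}$ for $j_0<j\le J$. Let $Z'=\sum_j2^{-j}\delta_j$. Exchanging the order of summation gives $Z\le2Z'$. Take the diagonal layout with $I=\{j:\delta_j>0\}$ and $\beta_j^2=2^{-j}\delta_j/Z'$.

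Divide the progress values $0,\dots,S-1$ into *cells* of $\Omega+1$ consecutive values, the last possibly shorter. The *duration* of a cell is the total length of the rounds that begin at one of its values. Let $N_j$ be the number of cells of duration at least $T_j/2$.

A job spans at most $\Omega+1$ rounds, and progress grows by at most one per round. So each job lies within two cells. For $j\in I_t$, Lemma 4 therefore gives a cell of duration at least $T_j/2$ that meets $(t-5\lambda_j,t]$. A single cell meets this interval for at most $\Omega+1+5\lambda_j\le6\Lambda2^j$ values of $t$. Hence

$$N_j\ge\frac{\#\{t:j\in I_t\}}{6\Lambda2^j}.$$

For a cell of duration $X$, telescoping gives $\sum_{j:T_j\le2X}\delta_j\le2X$. Summing over the cells,

$$2\,\mathsf t(S)\ge\sum_{j\in I}\delta_jN_j\ge\frac{Z'}{6\Lambda}\sum_{t<S}\sum_{j\in I_t}\beta_j^2\ge\frac{Z'S}{48\Lambda}.$$

The harder of these two instances, together with Lemma 1, proves (a).

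*Finally,* for (b) we let $w=\lfloor\frac12\log_2J\rfloor\ge1$ consecutive groups push on each key. Let $I=\{w,\dots,J\}$ and $m=J-2w+2\ge J/2$. Set

$$\alpha_{ij}=\frac{\mathbf 1\{i\le J-w+1,\ i\le j<i+w\}}{w\sqrt m},\qquad h_j=\frac{\Lambda2^j}{\sqrt{wm}},\qquad\lambda_j=\sqrt J\,h_j .$$

Exactly $m$ of the $\beta_i$ equal $m^{-1/2}$ and the others vanish, so (L1) holds. Condition (L2) follows from $2^w\le\sqrt J$. Condition (L3) follows from $A_j\le(wm)^{-1/2}$ and $\lambda_j\le\Lambda2^j\sqrt{2/w}$.

For $j\in I$ we have $T_j\ge2^j\ge\sqrt w$, so $T_j\ge c\sqrt w\,(1+5\lambda_j)$. Now (4) proves (b). □

**Corollary 1.** *Under the hypotheses of Theorem 2,*

$$cH(\Omega)R\le T^*(\Omega)\le C\sqrt{\log\log n}\,H(\Omega)R .$$

*For $\tau_k=n/k$ and $\Omega\ge n$, $T^*(\Omega)=\Theta(\sqrt{\log\log n}\,R)$.*

**The staleness bound.** On the harmonic profile, $H(\Omega)$ is of order $1+\log\frac n{\Omega+1}$ for $\Omega<n$. Even $\Omega=\sqrt n$ therefore forces time $cR\log n$, whereas $\Omega=n$ allows $O(\sqrt{\log\log n}\,R)$. No choice of aggregation weights can close this gap.

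**The speed profile.** For $\tau_k=(n/k)^a$ with fixed $a>0$ and $a\ne1$, the ratio $H(0)/H(\infty)$ is bounded independently of $n$. For these power laws, asynchrony improves on the best synchronous mechanism by at most $O_a(\sqrt{\log\log n})$.

**PORT's other assumptions.** Exact gradients satisfy any variance bound. The hard instances can also be given bounded gradients, and hence bounded divergence. All their nonquadratic terms have bounded gradients, so replace each coordinate's quadratic by a Huber function of sufficiently large radius. This preserves the infimum, the set where $|\nabla F|\le\mu/2$, and Lemma 4. The resulting gradient bound depends on the instance.

### C. Simulating Asynchrony with Synchronous Rounds

Su and Li's testbed reproduces an asynchronous run on a virtual clock [1]. We now bound the real time that such an emulation needs. Call jobs *repeatable* if a restarted job, with the same input and random seed, yields the same results at the same elapsed times.

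**Theorem 3** (Largest possible speedup).

*(a) Suppose that jobs are repeatable and every evaluation takes longer than a known $\delta>0$. Any mechanism with finite staleness bound $\Omega$ has a synchronous emulator that reproduces the output of a run of length $T$ within time $2T\log_2(2e(2\Omega+1))$. This needs neither Assumptions 1 and 2 nor any further knowledge of the speeds.*

*(b) Let $n=\Omega+1\ge16$, $\tau_k=n/k$ and $R\ge C_0n$. Restrict the instances to those in which the groups $G_j$ depend on disjoint blocks of coordinates. On this class, $T^*(0)\ge c\log\Omega\cdot T^*(\Omega)$.*

*Proof.* (a) The emulator runs the mechanism on a virtual clock. For each open job it keeps a *horizon*, the elapsed time up to which that job's behaviour is known. A new job has horizon $\delta$.

When the age of a job that remains open reaches its horizon $\theta$, the virtual clock pauses. In a tie, take the largest $\theta$. The emulator reruns all open jobs from the start in one real round of length $2\theta$, and then stops them. All horizons are now at least $2\theta$, and the clock resumes.

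Charge this round to the virtual interval of length $\theta$ from the triggering job's opening to the pause. If two charged intervals share an interior point, the later trigger's job was open at the earlier pause. Its interval is therefore at least twice as long.

Let $\ell_r$ be the length of virtual round $r$, and let $M_r=\sum_{|r'-r|\le\Omega}\ell_{r'}$. A charged interval containing $t\in(a_r,a_{r+1})$ has length between $t-a_r$ and $M_r$. So at most $1+\log_2(M_r/(t-a_r))$ such intervals have $t$ in their interior. Integrating over $t$ and applying Jensen's inequality bounds the real time by

$$2\sum_r\ell_r\log_2\frac{2eM_r}{\ell_r}\le2T\log_2\frac{2e\sum_rM_r}{T}\le2T\log_2\big(2e(2\Omega+1)\big).$$

(b) With staleness bound $\Omega$, use rounds of length $2$. Group $j$ takes one gradient step of size $2^j/L$ on its own block every $2^j\le\Omega+1$ rounds. This is feasible because $\tau_k<2^{j+1}$ on $G_j$.

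Let $\Delta_j$ be the initial gap of $f^{(j)}$, so that $\sum_j\Delta_j\le\Delta$. After $N$ rounds, with $N$ a multiple of $2^J$, the best iterate of block $j$ has squared gradient norm at most $2L\Delta_j/N$. Combining these iterates gives $T^*(\Omega)\le CR$.

For the synchronous bound, use the plain chain $\frac12|y|^2-3\sum_{t\le S}\sigma(y_{t-1})\Phi(y_t)$ with $y_0=1$. It is $C$-smooth and has gap at most $CS$. As in Lemma 3, a gradient norm of at most $\frac12$ forces $y_1,\dots,y_S>2$ in turn.

Each group with $j\le J-2$ has at least two clients. Give it a chain of length $S_j=\lfloor c2^{-j}R\rfloor$, with the links split by parity between two halves of the group. Scale the chain so that the clients' losses are $L$-smooth and the squared gradient norm exceeds $8\varepsilon^2/J$ until its last coordinate is known. Its gap is then at most $CS_j2^j\varepsilon^2/(JL)\le\Delta/J$.

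A squared gradient norm of at most $2\varepsilon^2$ requires finishing at least $J-1-J/4\ge J/2$ chains. Finishing chain $j$ takes $S_j$ synchronous rounds of length at least $2^j$. A round of length $\ell$ satisfies $\sum_{j:2^j\le\ell}2^j\le2\ell$. The total time is therefore at least

$$\tfrac12\sum_{j\text{ finished}}2^jS_j\ge cJR .$$

Since $J\ge c\log\Omega$, this proves (b). □

## VI. CONCLUDING REMARKS

In our model, a staleness bound $\Omega$ divides the clients at rank $n/(\Omega+1)$. The slower clients cost the sum of their times, and the others cost no more than $\max_kk\tau_k$, both scaled by $R/n$. This describes the optimal wall-clock time within a factor $O(\sqrt{\log\log n})$.

That factor is necessary on the harmonic profile with $\Omega\ge n$. It is unnecessary for equal speeds, where gradient descent is optimal, and we have not determined it for every profile. Also open are upper bounds with gradient noise, lower bounds beyond zero-respecting mechanisms, and the optimal time under a fixed bound on gradient divergence.
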